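# How Many Pairs Does a Bisimulation Metric Need? Adaptive Lower Bounds and the Limits of Sub-Quadratic Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A bisimulation metric on $n$ states is defined by one Bellman equation per pair. Shihab and Mondal (2026) enclose the metric using few of these equations, prove that adaptive algorithms need $\Omega(n)$ pair evaluations, and ask whether a super-linear bound holds. We answer this question and determine how far certificates of their kind can be improved.

With $k\le n^2$ actions, bounded support and freely chosen ground costs, the evaluation complexity is $\widetilde\Theta(n\sqrt k)$, and it is super-linear exactly when $k=\omega(\log n)$. With the true metric as ground cost, two actions force $\Omega(n^2)$ evaluations.

Our main result concerns certificates that may use full knowledge of the MDP, auxiliary states and unlimited applications of the triangle inequality. Once the horizon $H$ is $\omega(\log n)$, improving the trivial upper bound by a constant fraction can require $n^2/\mathrm{polylog}\,n$ covered pairs, even at a single pair whose normalized distance tends to zero. For every budget $n^{1+\alpha}$ with $0<\alpha<1$, the best certifiable bound is a power $d^{\theta}$ of the normalized distance, with $1/\theta-1=\Theta(H/\log n)$ for $H=n^{o(1)}$. All bounds are unconditional.

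## 1 Introduction

Merging two states of a Markov decision process is safe when their bisimulation distance is small (Ferns, Panangaden, and Precup 2004). State abstraction therefore needs upper bounds on that distance, and the standard way to obtain them iterates over all pairs.

Shihab and Mondal (2026) iterate over a sparse *covered set*, once from below and once from above. Their enclosure is always valid, but it never shrinks on an uncovered pair. Two improvements suggest themselves.

The first is to choose pairs adaptively. Their quadratic lower bound applies only to reward-oblivious selection. For adaptive selection they prove a linear bound, using $\lfloor n/2\rfloor$ actions, and leave anything larger open.

The second is to infer bounds on uncovered pairs from the triangle inequality. This looks promising. Fewer than $n$ pairs generate all zero distances, and $O(n^{3/2})$ pairs approximate any metric within a factor of three (Thorup and Zwick 2005). A certificate, however, must justify its own values through the Bellman operator. We show that this can force it to lose the factor of three again every $O(\log n)$ steps.

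Our contributions are as follows.

- We determine the adaptive evaluation complexity under free ground costs within a factor $O(\sqrt{\log n})$, and within a constant when $k\ge n^{\Omega(1)}$ (Theorem 2). At $k=\lfloor n/2\rfloor$ it is $\Theta(n^{3/2})$.
- With the true metric as ground cost, we prove a quadratic bound for two-action deterministic MDPs and find the optimal error order below that budget (Theorem 3).
- We prove a near-quadratic lower bound for certifying a single pair. Below it, certificates overestimate by exponential factors, even with one action (Theorem 4).
- We construct matching certificates, which locate the transition at horizon $\Theta(\log n)$ (Theorem 5, Corollary 6).

## 2 Setup and Related Work

An MDP has states $\mathcal S$ with $|\mathcal S|=n$, $k$ actions, kernel $P$, rewards $R(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. Put $D=1/(1-\gamma)$, and define the horizon $H=1/\ln(1/\gamma)\in[D-1,D]$. We write $\log$ for $\log_2$. The bisimulation metric $d\le D$ is the fixed point of

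$$
(Tf)(s,t)=\max_a\Big[\,|R(s,a)-R(t,a)|+\gamma\,W^f\big(P(\cdot|s,a),P(\cdot|t,a)\big)\Big],
$$

where $W^f$ is the least expected cost $f$ over couplings. We use the standard facts that $T$ is monotone, is a $\gamma$-contraction, and maps pseudometrics to pseudometrics. In particular, $Tf\le f$ implies $d\le f$.

**Assumption 1 (Bounded support).** Every next-state distribution has at most $m$ atoms, for a constant $m$.

The closest work is Proposition 4 of Shihab and Mondal (2026). Theorem 2(A) reuses their observation that absolute reward differences hide signs, and combines it with set systems of small intersection (Nisan and Wigderson 1994). On-the-fly computation is due to Bacci et al. (2013). Groote and Martens (2024) give a conditional quadratic time bound for the simulation preorder.

Shortening proofs of equivalence by transitivity goes back to Hopcroft and Karp (1971). Metric versions are known as up-to techniques (Chatzikokolakis, Palamidessi, and Vignudelli 2016; Bonchi, König, and Petrişan 2018). Turkenburg et al. (2025) study witnesses for lower bounds on distances. We know of no earlier super-linear size bound for proofs of a single distance bound up to the triangle inequality.

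Theorem 4 adapts four known ideas: the biclique argument for rectifier networks (Nechiporuk 1969; Mehlhorn 1979), random disjointness graphs with few bicliques (Katz 2012), the factor-three gadget for $\ell_\infty$ (Indyk 2001), and the transfer of a choice to the defender in a bisimulation game (Jančar and Srba 2008).

## 3 Models: Pair Evaluations and Sparse Certificates

*Evaluating* $(s,t)$ returns, for every action $a$, the numbers $|R(s,a)-R(t,a)|$ and $W^f(P(\cdot|s,a),P(\cdot|t,a))$. Shihab and Mondal leave the ground cost $f$ unspecified, so we treat two conventions.

- Under the *free* convention, the algorithm supplies any nonnegative matrix $f$ with each evaluation.
- Under the *intrinsic* convention, it chooses $f$ among $d$ and the iterates $T^i0$.

Algorithms may be adaptive and randomized, and computation is free. An algorithm has *error below $\varepsilon$* if, on every instance, its output satisfies $\|\hat d-d\|_\infty<\varepsilon$ with probability at least $2/3$.

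The second model concerns proofs about a known MDP.

**Definition (Certificate).** Let $G$ be an undirected graph with nonnegative edge weights whose vertex set contains $\mathcal S$. Let $\psi:[0,\infty]\to[0,\infty)$ be nondecreasing. Put $f(s,s)=0$ and $f(s,t)=\psi(\mathrm{dist}_G(s,t))$ for distinct states. We call $f$ a *certificate* if $Tf\le f$. Its *size* is the number of edges of $G$.

To see what this includes, adjoin finitely many auxiliary states, such as cluster representatives or the states of a latent model. They may have any rewards in $[0,1]$ and any transitions. Fix a set $\mathcal C$ of pairs in the enlarged MDP. A *covered derivation* starts from the symmetric table $F$ that equals $D$ off the diagonal and $0$ on it. It then applies, in any order,

- backups $F(p)\gets TF(p)$ for $p\in\mathcal C$, and
- updates $F(x,z)\gets\min\{F(x,z),F(x,y)+F(y,z)\}$ for arbitrary $x,y,z$.

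The upper arm of Shihab and Mondal uses only backups and no auxiliary states.

**Proposition 1 (Covered derivations).** *There is a certificate of size at most $|\mathcal C|$ that lies below every table of every covered derivation on $\mathcal C$, whether updates are sequential or simultaneous.*

*Proof in Appendix C.*

## 4 Guarantees

Throughout, $n$ is sufficiently large.

**Theorem 2 (Adaptive evaluation, free costs).** *Let $k\le n^2$.*

*(A) If $k\ge\lceil\log n\rceil$, error below $D/4$ requires $\Omega(n\sqrt{k/\log n})$ evaluations. If $k\ge n^\delta$ for a fixed $\delta>0$, it requires $\Omega(n\sqrt k)$. This holds even if all states are absorbing and both conventions are available.*

*(B) Under Assumption 1 and the free convention, a deterministic algorithm finds $d$ exactly with $O\big(n\min\{\sqrt k,\ 1+k/\log n\}\big)$ evaluations.*

*Proof in Appendix A.* Part (A) settles the open question under either convention. Part (B) uses artificial costs to read off the kernel. Without them, a constant number of actions is already as hard as possible.

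**Theorem 3 (Adaptive evaluation, intrinsic costs).** *Fix $k\ge2$ and $\gamma,\alpha\in(0,1)$, and put $\kappa=\log_k(1/\gamma)$. On deterministic MDPs under the intrinsic convention:*

*(A) error below $\frac{\gamma^2}{2}(\log n)^{-\kappa}$ requires at least $n^2/60$ evaluations;*

*(B) $n^{1+\alpha}$ evaluations suffice for error $O((\log n)^{-\kappa})$.*

*Proof in Appendix B.*

### 4.1 The Best Sub-Quadratic Certificate

The preceding lower bounds hide information from the algorithm. The next one holds when the MDP, the metric and the target pair are all known.

**Theorem 4 (Sparse certificates compound their error).** *There is a constant $c>0$ such that the following holds for every integer $1\le K\le\sqrt n$, with $M=cn^2/(K^2\log^6 n)$.*

*(A) There are an $n$-state MDP with two actions, support at most two and rewards in $\{0,1\}$, a pair $(s,t)$, and an integer $\ell\le3\log n$, such that for every $\gamma$ and every certificate $f$ of size at most $M$,*

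$$
d(s,t)=3^{-K}\gamma^{K\ell}D,\qquad f(s,t)\ge\gamma^{K\ell}D.
$$

*(B) There are also a one-action MDP with the same restrictions and a pair with $d(s,t)>0$, such that for every $\gamma$, every certificate of size at most $M$ has $f(s,t)\ge e^{cK/\log^2n}\,d(s,t)$.*

*Proof in Appendix D.* The rate of loss in (A), a constant factor per $\Theta(\log n)$ steps, is the right one.

**Theorem 5 (Matching certificates).** *Fix $k$, $m$ and $\alpha\in(0,1)$, and let $\Lambda=2\lceil4/\alpha\rceil-1$. Every MDP satisfying Assumption 1 has a certificate of size at most $n^{1+\alpha}$ such that, on all pairs,*

$$
\frac dD\le\frac fD\le\Lambda\Big(\frac dD\Big)^{\theta},\qquad\frac1\theta=1+O\Big(\frac H{\log n}\Big).
$$

*The implied constant depends only on $k,m,\alpha$. The certificate has no auxiliary vertices and can be checked with one backup per edge.*

*Proof in Appendix E.*

**Corollary 6 (Horizon threshold and optimal exponent).** *Fix $\alpha\in(0,1)$, and consider MDPs with two actions and support at most two.*

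*(a) If $H=O(\log n)$, a certificate of size $n^{1+\alpha}$ has value $o(D)$ wherever $d=o(D)$. If $H=\omega(\log n)$, some MDP has a pair with $d=o(D)$ at which every certificate of size at most $cn^2/\log^8n$ has value at least $(1-o(1))D$.*

*(b) Let $H=n^{o(1)}$. Let $\theta^*$ be the supremum of the exponents for which certificates of size at most $n^{1+\alpha}$ can always achieve $f/D\le\Lambda(d/D)^\theta$. Then $1/\theta^*-1=\Theta(H/\log n)$.*

*Proof in Appendix E.* Any valid lower arm is at most $d$. So in the second case of (a), the enclosure retains a $1-o(1)$ fraction of the prior interval $[0,D]$, even if the target pair is covered.

## 5 Discussion

**Why approximation is easier than certification.** The MDPs of Theorem 4 have descriptions of $O(n\log n)$ bits, and their metrics have sparse 3-approximations. The obstruction comes from the inequality $Tf\le f$. A sparse graph must overestimate some pair in each stage. The actions can steer to that pair, so the overestimate becomes the unit of distance for the preceding stage.

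**What is and is not bounded.** Theorem 4 applies to every index, re-seeding schedule and auxiliary model that operates through covered derivations. It is not a running-time bound for arbitrary algorithms. Theorem 5 is an existence and verification result, since its construction uses $d$.

**Remaining gaps.** Theorem 2 leaves a factor of at most $O(\sqrt{\log n})$ when $k=n^{o(1)}$. We have not determined the analogue of $\kappa$ for stochastic MDPs, or the leading constant in Corollary 6(b).

## 6 Conclusion

Adaptive pair selection needs super-linearly many evaluations, with a complexity that depends on the ground-cost convention. The triangle inequality and a concave rescaling extend sub-quadratic upper certificates to all pairs, and keep them informative up to logarithmic horizons. Beyond those horizons, a single pair can require nearly quadratic coverage.

## References

- Bacci, G.; Bacci, G.; Larsen, K. G.; and Mardare, R. 2013. On-the-fly exact computation of bisimilarity distances. *TACAS*.
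- Bonchi, F.; König, B.; and Petrişan, D. 2018. Up-to techniques for behavioural metrics via fibrations. *CONCUR*.
- Chatzikokolakis, K.; Palamidessi, C.; and Vignudelli, V. 2016. Up-to techniques for generalized bisimulation metrics. *CONCUR*.
- Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for finite Markov decision processes. *UAI*.
- Groote, J. F.; and Martens, J. 2024. A quadratic lower bound for simulation. arXiv:2411.14067.
- Hopcroft, J. E.; and Karp, R. M. 1971. A linear algorithm for testing equivalence of finite automata. Cornell TR 114.
- Indyk, P. 2001. On approximate nearest neighbors under $\ell_\infty$ norm. *JCSS* 63.
- Jančar, P.; and Srba, J. 2008. Undecidability of bisimilarity by Defender's forcing. *JACM* 55.
- Katz, N. H. 2012. On the CNF-complexity of bipartite graphs containing no squares. *Lithuanian Mathematical Journal* 52.
- Mehlhorn, K. 1979. Some remarks on Boolean sums. *Acta Informatica* 12.
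- Nechiporuk, E. I. 1969. On a Boolean matrix. *Problemy Kibernetiki* 21.
- Nisan, N.; and Wigderson, A. 1994. Hardness vs randomness. *JCSS* 49.
- Shihab, I. F.; and Mondal, J. J. 2026. Sub-quadratic bisimulation metrics via approximate nearest neighbors: coverage-augmented guarantees and computable two-sided certificates. arXiv, August 2026.
- Thorup, M.; and Zwick, U. 2005. Approximate distance oracles. *JACM* 52.
- Turkenburg, R.; Beohar, H.; van Breugel, F.; Kupke, C.; and Rot, J. 2025. Constructing witnesses for lower bounds on behavioural distances. arXiv:2504.08639.

# Technical Appendix

## A Proof of Theorem 2

**Lemma 7 (Hidden variants).** *Suppose a base MDP has $J$ variants, each with a metric at sup-distance at least $2\varepsilon$ from the base metric. Suppose each evaluation distinguishes the base from at most $b$ variants. Then error below $\varepsilon$ requires at least $J/(3b)$ evaluations.*

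*Proof.* Run a $Q$-evaluation algorithm with the same random string on every instance. For each variant, the algorithm succeeds on both the variant and the base with probability at least $1/3$, and then the two runs differ. For a fixed string, at most $bQ$ variants produce a run different from the base run. Hence $J/3\le bQ$. ∎

**Part (A).** Suppose we have $n$ words $z_s\in[q]^r$, any two of which agree in at most $\lambda$ positions, with $rq\le k$ and $q\le n/2$. Identify $rq$ of the actions with $[r]\times[q]$, and put $A_s=\{(i,z_s(i)):i\in[r]\}$.

In the base MDP all states are absorbing, and $R(s,a)$ is $1$ for $a\in A_s$ and $1/2$ otherwise. For absorbing states,

$$d(s,t)=D\max_a|R(s,a)-R(t,a)|,$$

so all base distances are at most $D/2$. The transported cost is $f(s,t)$. It is either supplied by the algorithm or determined by the reward differences at $(s,t)$, so it adds no information.

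For each $s$, and each $a\in A_s$ that also belongs to some $A_t$ with $t\ne s$, form a variant by setting $R(s,a)=0$. This makes $d(s,t)=D$. Each action accounts for at most one excluded incidence $(s,a)$, so there are at least $nr-rq\ge nr/2$ variants.

Since $|0-\frac12|=|1-\frac12|$, evaluating $(s,t)$ detects only the variants $(s,a)$ and $(t,a)$ with $a\in A_s\cap A_t$. Lemma 7 gives the lower bound $nr/(12\lambda)$.

For the first claim, take $L=\lceil\log n\rceil$, $q=\lfloor\sqrt{k/L}\rfloor$ and $r=qL$, and choose the words independently and uniformly. Two words agree in at least $6L$ positions with probability at most

$$\binom r{6L}q^{-6L}\le(e/6)^{6L}\le n^{-6}.$$

So $\lambda=6L$ is attainable, and the bound is $nq/72$.

For the second claim, take a prime $q\in[\sqrt k/4,\sqrt k/2]$ and $r=q$. Use the value tables of $n$ distinct polynomials over $\mathbb F_q$ of degree at most $\lambda=\lceil\log_qn\rceil=O(1/\delta)$. The bound is $nq/(12\lambda)=\Omega(n\sqrt k)$.

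**Part (B).** Number the states $1,\dots,n$. Evaluating $(s,t)$ with cost $f(x,y)=x^j$ returns the $j$th moment of $P(\cdot|s,a)$ for every $a$. The moments $0,\dots,2m-1$ determine a distribution with at most $m$ atoms. Indeed, the difference of two candidates has at most $2m$ atoms and is annihilated by an invertible Vandermonde matrix. Thus $2mn$ evaluations determine $P$.

Next, evaluate every state against a fixed state $o$. This reveals $|x_{s,a}|$, where $x_{s,a}=R(s,a)-R(o,a)$. Let $V_a=\{s:x_{s,a}\ne0\}$. For $s,t\in V_a$, the value $|x_{s,a}-x_{t,a}|$ tells whether the two signs agree.

It therefore suffices to evaluate the edges of a graph that induces a connected subgraph on every nonempty $V_a$. This determines each $R(\cdot,a)$ up to translation and reflection, and hence determines $T$. The algorithm uses a smallest such graph, whose size we bound in two ways.

First, include each pair independently with probability $p=\sqrt k/n$. The least vertex of a component of $V_a$ has no smaller neighbor in $V_a$. So the expected number of components is at most $\sum_{i\ge0}(1-p)^i=1/p$. Joining the components for every action gives expected total size at most $pn^2/2+k/p=\frac32n\sqrt k$.

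Second, split the actions into groups of at most $\lfloor\frac12\log n\rfloor$. For each group, membership in its sets $V_a$ partitions the states into at most $\sqrt n$ classes. Join each state to a representative of its class, and join all representatives to each other. This connects every $V_a$ of the group with at most $3n/2$ edges, for a total of $O(n(1+k/\log n))$. ∎

## B Proof of Theorem 3

In a deterministic MDP, $d(x,y)$ is the maximum, over action sequences, of the discounted sum of absolute reward differences. The iterate $T^i0$ is the same maximum over the first $i$ steps.

**Part (A).** Let $N=\lfloor n/3\rfloor$ and $h=\lceil\log_k\log_kN\rceil$. For $0\le j\le h$, level $j$ has $\lceil N^{k^{j-h}}\rceil$ states.

- Level $0$ has at most $k$ states. Each pays $1$ under its own distinct action and $0$ otherwise, and then moves to a zero-reward sink.
- For $1\le j\le h$, the states of level $j$ are distinct $k$-tuples of states of level $j-1$. Action $a$ moves to the $a$th entry. There are enough tuples because $\lceil x^k\rceil\le\lceil x\rceil^k$.
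- Call the states of level $h$ $v_1,\dots,v_N$. Level $h+1$ consists of $u_1,\dots,u_N$, and every action takes $u_i$ to $v_i$.

Rewards above level $0$ vanish. There are $2N+O(h\sqrt N)$ states, and we pad to $n$ with sinks.

A state of level $j$ can collect reward only at time $j$. It can always do so by a suitable action at that time, whatever the earlier actions were. Hence states of different levels $j,j'$ are at distance $\gamma^j+\gamma^{j'}$, and a state of level $j$ is at distance $\gamma^j$ from a sink. By induction on $j$, distinct states of the same level $j\le h$ are at distance $\gamma^j$. The same formulas give $T^i0$ after deleting terms with exponent at least $i$. So on levels up to $h$, every intrinsic cost depends only on the two levels and on whether the states are equal.

For $i<j$, form a variant by redirecting $u_i$ to $v_j$. Then $d(u_i,u_j)$ drops from $\gamma^{h+1}$ to $0$. Only states of level $h+1$ have successors in level $h$, so only the evaluation of $\{u_i,u_j\}$ changes. By Lemma 7, error below $\gamma^{h+1}/2$ requires $\binom N2/3\ge n^2/60$ evaluations. Finally, $\gamma^{h+1}\ge\gamma^2(\log n)^{-\kappa}$.

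**Part (B).** Fix a depth $h$. For each $j<h$, divide $[0,1]$ into intervals of length $(\gamma/2)^{h-j}$. The *signature* of a state lists, for each $j<h$ and each action word of length $j+1$, the interval containing the reward at time $j$. States with equal signatures are within distance

$$\sum_{j<h}\gamma^j(\gamma/2)^{h-j}+\gamma^hD\le\gamma^h(1+D)=:\rho.$$

The logarithm of the number of signatures is at most

$$\sum_{j<h}k^{j+1}\big(1+(h-j)\log(2/\gamma)\big)\le c_0k^h,$$

where $c_0$ depends only on $k$ and $\gamma$. Choose the largest $h$ with $c_0k^h\le\alpha\log n$. Then $\rho=O((\log n)^{-\kappa})$.

An evaluation with cost $d$ reveals $d(s,t)$. Scan the states, evaluating each against all current centers. Assign it to a center within distance $\rho$ if there is one, and otherwise make it a center. Centers have distinct signatures, so at most $n^{1+\alpha}$ evaluations are made. These include all pairs of centers. Reporting the distance between assigned centers gives error at most $2\rho$. ∎

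## C Proof of Proposition 1

Work in the enlarged MDP. Let $\Phi g$ be the shortest-path distance on $\mathcal C$ with edge weights $Tg$, truncated at $D$. The map $\Phi$ is monotone and continuous. Its iterates from the initial table therefore decrease to a pseudometric $g=\Phi g$.

The function $Tg$ is a pseudometric, is at most $D$, and equals the weight on each edge. The triangle inequality gives $Tg\le\Phi g=g$. Since $\mathcal S$ is closed under transitions, the restriction of $g$ to $\mathcal S$ is a certificate, with $\psi=\min\{D,\cdot\}$.

The initial table satisfies $F\ge g$. A backup at $p\in\mathcal C$ preserves this, because $TF(p)\ge Tg(p)\ge\Phi g(p)=g(p)$. A triangle update preserves it because $g$ is a pseudometric. ∎

## D Proof of Theorem 4

**Setup.** Let $N=2^\nu$ be large, let $\sigma$ be the power of two in $[8\nu,16\nu)$, and write $\sigma^2=2^w$. Given subsets $X_1,\dots,X_N,Y_1,\dots,Y_N$ of $\{0,1\}^w$, call $(i,j)$ *disjoint* if $X_i\cap Y_j=\emptyset$, and *intersecting* otherwise.

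**Lemma 8 (Dense disjointness without blocks).** *The sets can be chosen so that at least $N^2/8$ pairs are disjoint, and no product $I\times J$ with $|I|=|J|=\sigma$ consists of disjoint pairs.*

*Proof.* Put each element into each set independently with probability $1/\sigma$. A pair is disjoint with probability $(1-\sigma^{-2})^{\sigma^2}\ge1/4$. Since there are only $N^2$ pairs, at least $N^2/8$ are disjoint with probability at least $1/8$.

For fixed $I,J$, an element lies in both $\bigcup_{I}X_i$ and $\bigcup_JY_j$ with probability at least $(1-1/e)^2>0.39$. So $I\times J$ is entirely disjoint with probability at most $0.61^{\sigma^2}\le2^{-\sigma^2/2}$. The union bound over $I,J$ is $N^{2\sigma}2^{-\sigma^2/2}\le2^{-\sigma^2/4}<1/8$. ∎

Fix such sets.

**Lemma 9 (Sparse graphs cannot separate).** *Let $G$ have at most $N^2/(64\sigma^2)$ edges, with designated vertices $u_1,\dots,u_N,v_1,\dots,v_N$. Let $\psi$ be nondecreasing. If $\psi(\mathrm{dist}_G(u_i,v_j))\ge\tau$ for all intersecting pairs, then the same holds for at least $N^2/16$ disjoint pairs.*

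*Proof.* Let $E=\{(i,j):\psi(\mathrm{dist}(u_i,v_j))<\tau\}$. It consists of disjoint pairs, so it contains no $\sigma\times\sigma$ product. If a pair is in $E$, then so is every pair at no greater graph distance. In particular, pairs in $E$ have finite distance, since otherwise $E$ would contain all pairs.

For a vertex $x$, define

$$I(i,x)=\{i':\mathrm{dist}(u_{i'},x)\le\mathrm{dist}(u_i,x)\},$$

and call $i$ *near* $x$ if $|I(i,x)|<\sigma$. Fewer than $\sigma$ indices are near $x$, because all of them belong to $I(i,x)$ for the farthest such $i$. Define $J(j,x)$ and nearness of $j$ in the same way, using the $v_j$.

Take $(i,j)\in E$ and a shortest path from $u_i$ to $v_j$. For each $x$ on the path, the triangle inequality gives $I(i,x)\times J(j,x)\subseteq E$. So $i$ or $j$ is near $x$. Hence at least one of the following holds:

- $j$ is near $u_i$;
- $i$ is near $v_j$;
- some oriented edge $xy$ of the path has $i$ near $x$ and $j$ near $y$.

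Each of the first two cases accounts for at most $\sigma N$ pairs. Each oriented edge accounts for at most $\sigma^2$ pairs. Thus $|E|\le2\sigma N+N^2/32\le N^2/16$ for large $N$, and at least $N^2/8-N^2/16$ disjoint pairs lie outside $E$. ∎

Call a certificate *sparse* if its size is at most $N^2/(64\sigma^2)$.

**Part (A): one stage.** Given existing states $s',t'$, we build a left system starting at a new state $s$ and a right system starting at a new state $t$. A state records its side, the elapsed time and the memory described below. A side that *dies* keeps only its clock until the exit. All rewards in the stage are zero, and the actions are $0$ and $1$.

1. *Selection ($2\nu$ steps).* The actions spell an index $i$ and then an index $j$. The left side stores $i$ and the right side stores $j$.
2. *Challenge ($w$ rounds of three steps).* In the first step of a round, each side stores a fair coin. In the second, both store the action $x$, and the left side dies unless $x$ equals its coin. In the third, the right side dies unless the action $y$ equals its coin. Survivors append $x\oplus y$ to a string $z$, and forget $x$ and their coin.
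3. *Response (one step).* Action $0$ kills the left side if $z\in X_i$. Action $1$ kills the right side if $z\in Y_j$. Survivors forget $z$. Call the resulting live states $u_i$ and $v_j$.
4. *Test ($w$ steps).* The actions spell a string $e$, which live sides store.
5. *Exit (one step).* Each side moves to $s'$ with probability $\pi$ and to $t'$ otherwise, where $\pi$ is as follows.

| Side | Alive, and $e$ is in its set | Otherwise |
|---|---|---|
| Left | $1$ | $1/3$ |
| Right | $0$ | $2/3$ |

The stage lasts $\ell=2\nu+4w+2$ steps. It has $O(N\sigma^2)$ states, since the numbers of partial strings sum geometrically.

The gap between the two exit probabilities is $1$ if both sides are alive and $e\in X_i\cap Y_j$. It is $1/3$ in every other case. For any symmetric nonnegative $f$ with zero diagonal, the transported cost at the exit is this gap times $f(s',t')$.

**The true distance.** We claim that

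$$d(s,t)=\tfrac13\gamma^\ell d(s',t').\tag{1}$$

The gap is always at least $1/3$, so backward induction gives "$\ge$".

For "$\le$", we choose couplings under which no action sequence reaches gap $1$. If $(i,j)$ is disjoint, any couplings work. Otherwise, fix $z^*\in X_i\cap Y_j$. In round $r$, couple the two fair coins so that their XOR is the $r$th bit of $z^*$. If both sides survive the challenge, then $z=z^*$, and either response kills one side. Backward induction over the pairs reachable under these couplings proves (1).

**The certified distance.** We claim that every sparse certificate satisfies

$$f(s,t)\ge\gamma^\ell f(s',t').\tag{2}$$

Since $f\ge Tf$, the value at a pair is at least $\gamma$ times the least value among its successor pairs under any one action.

If $(i,j)$ is intersecting, spelling an element of $X_i\cap Y_j$ in the test gives

$$f(u_i,v_j)\ge\tau:=\gamma^{w+1}f(s',t').$$

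By Lemma 9, some *disjoint* pair $(i,j)$ also has $f(u_i,v_j)\ge\tau$.

From $(s,t)$, spell this pair. In each round, use the two actions that equal the coins. The resulting $z$ lies outside $X_i$ or outside $Y_j$, so some response keeps both sides alive. These choices reach $(u_i,v_j)$ for every outcome of the coins. Hence $f(s,t)\ge\gamma^{2\nu+3w+1}\tau$, which is (2).

**Composition.** Start with absorbing states $s_0,t_0$ of rewards $1$ and $0$, so that $f(s_0,t_0)\ge d(s_0,t_0)=D$. Add $K$ stages, each exiting to the starting pair of the previous one. Equations (1) and (2) give the two stated values at the last starting pair.

For $N\le n$, the MDP has at most $c_1KN\log^2n$ states, where $c_1$ is an absolute constant. Take the largest power of two $N$ for which this is at most $n$, and pad with unreachable states. Since $K\le\sqrt n$, $N$ is large. Moreover $\ell\le3\log n$ and $N^2/(64\sigma^2)=\Omega(n^2/(K^2\log^6n))$. This proves (A).

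**Part (B).** With one action, use the following stage.

1. The left side tosses $\nu$ coins to choose $i$ while the right side waits. The right side then chooses $j$ while the left side waits. They arrive at $u_i$ and $v_j$.
2. Each side tosses $w$ coins to form its own string $e$. A state entered by one of these $w$ tosses has reward equal to the coin. All other rewards are zero.
3. Each side exits according to the table above, with both sides counted as alive.

This stage also has $O(N\sigma^2)$ states. The mean exit gap for a common uniform string $e$ is

$$h_{ij}=\frac13+\frac{2|X_i\cap Y_j|}{3\sigma^2}.$$

Let $\bar h$ be its average over $(i,j)$. By Lemma 8, $1/3\le\bar h\le11/12$.

Suppose $f\ge Tf$ and $0<\Delta\le\min\{1,f(s',t')\}$. We claim that

$$f(u_i,v_j)\ge\gamma^{w+1}\Delta h_{ij}.\tag{3}$$

For a prefix $y$ of length $r$, let $V(y)\le1$ be $\gamma^{w+1-r}\Delta$ times the mean gap over the completions of $y$. We show by backward induction that $f\ge V(y)$ at the pair where both sides hold $y$. For $r=w$ this is the exit cost.

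For $r<w$, consider any coupling of the next coins, and let $b$ be the left coin. If the coins agree, the next pair has $f\ge V(yb)$ by induction. If they disagree, the rewards differ, so $f\ge1\ge V(yb)$. Since $b$ is fair, the current pair has $f\ge\gamma(V(y0)+V(y1))/2=V(y)$. This proves (3).

During step 1, one side always moves deterministically, so the coupling is unique. Therefore

$$f(s,t)\ge\gamma^{2\nu}\,\mathbb E_{i,j}f(u_i,v_j),$$

with equality for $f=d$. Put $\ell'=2\nu+w+1$. If $d(s',t')\le1$, then (3) and the coupling that uses equal coins give

$$d(s,t)=\gamma^{\ell'}\bar h\,d(s',t').$$

For a sparse certificate, apply Lemma 9 with $\tau=\gamma^{w+1}\Delta\big(\frac13+\frac2{3\sigma^2}\big)$. At least $N^2/16$ disjoint pairs have value at least $\tau$. Using (3) on all other pairs gives

$$f(s,t)\ge\gamma^{\ell'}\Big(\bar h+\frac1{24\sigma^2}\Big)\Delta.$$

The right side is at most $1$, so it can serve as $\Delta$ for the next stage.

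Start from a zero-reward sink $t_0$ and a state $s_0$ that pays $1$ and moves to $t_0$, so that $d(s_0,t_0)=1$. After $K$ stages,

$$\frac{f(s,t)}{d(s,t)}\ge\Big(1+\frac1{24\sigma^2}\Big)^K=e^{\Omega(K/\log^2n)}.$$

Choose $N$ as in (A). ∎

## E Proofs of Theorem 5 and Corollary 6

We use the following result of Thorup and Zwick (2005). For every integer $j\ge1$, every $n$-point metric has a set of $O(jn^{1+1/j})$ pairs such that any two points are joined by a path of at most two of these pairs, of length at most $2j-1$ times their distance. For a pseudometric, apply this to representatives of the zero-distance classes and join each point to its representative. The paths then have at most four edges.

**The graph.** Let $\mathcal C_0$ be such a set for $d$, with $j=\lceil4/\alpha\rceil$, so that the stretch is $\Lambda$. Let $\mathcal C_{i+1}$ consist of all off-diagonal successor pairs of pairs in $\mathcal C_i$ under a common action. Put

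$$\beta=\max\{2,km^2\},\qquad b=\lceil\tfrac\alpha2\log_\beta n\rceil,\qquad\lambda=\Lambda^{1/b}.$$

For each $i<b$ and $p\in\mathcal C_i$, add an edge on $p$ of weight $\lambda^id(p)$. Since $|\mathcal C_i|\le\beta^i|\mathcal C_0|$, there are $O(n^{1+3\alpha/4})\le n^{1+\alpha}$ edges. The shortest-path pseudometric $g$ satisfies $g\le\Lambda d$.

Let $T_0$ be the Bellman operator with discount $\gamma_0=\gamma/\lambda$. On the successor pairs of $p\in\mathcal C_i$ we have $g\le\lambda^{i+1}d$. For $i+1<b$ this follows from a single edge, and for $i+1=b$ it follows from $g\le\Lambda d$. Thus

$$T_0g(p)\le\lambda^iTd(p)=\lambda^id(p).$$

So the pseudometric $T_0g$ is at most the weight on every edge, and hence $T_0g\le g$ everywhere.

A verifier can check each edge inequality with one $T_0$-backup, using supplied paths of at most four edges as upper bounds on $g$. The validity of the certificate below depends only on these checks.

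**Restoring the discount.** Define $\theta$ by $\gamma_0^\theta=\gamma$, so that

$$\frac1\theta=1+\frac{H\ln\Lambda}{b}=1+O\Big(\frac H{\log n}\Big).$$

Put $\psi(y)=D\min\{1,(1-\gamma_0)y\}^\theta$. This function is concave and nondecreasing, and $\psi(0)=0$. We claim that

$$r+\gamma\psi(y)\le\psi(r+\gamma_0y)\qquad(0\le r\le1,\ y\ge0).\tag{4}$$

By monotonicity, it suffices to treat $z=(1-\gamma_0)y\le1$. There (4) reads

$$(1-\gamma)r+(\gamma_0z)^\theta\le\big((1-\gamma_0)r+\gamma_0z\big)^\theta.$$

The left side is affine in $r$ and the right side is concave, so it suffices to check the endpoints. At $r=0$ equality holds. At $r=1$ the claim is

$$1-\gamma_0^\theta\le(\gamma_0z+1-\gamma_0)^\theta-(\gamma_0z)^\theta.$$

Both sides are increments of the concave function $x^\theta$ over an interval of length $1-\gamma_0$. The interval on the right starts at $\gamma_0z\le\gamma_0$, so the inequality holds.

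Let $f=\psi\circ g$. Jensen's inequality, applied to an optimal coupling for $g$, gives $W^f\le\psi(W^g)$. By (4), $Tf\le\psi(T_0g)\le f$, so $f$ is a certificate.

Bernoulli's inequality gives $1-\gamma_0\le(1-\gamma)/\theta$. Hence

$$\frac fD\le\Big(\frac\Lambda\theta\Big)^\theta\Big(\frac dD\Big)^\theta\le\Lambda\Big(\frac dD\Big)^\theta,$$

because $\theta\ln(\Lambda/\theta)$ increases on $(0,1]$ when $\Lambda\ge e$. ∎

**Proof of Corollary 6.** (a) If $H=O(\log n)$, Theorem 5 has $\theta=\Omega(1)$. If $H=\omega(\log n)$, apply Theorem 4(A) with $K=\lfloor\min\{\log n,\sqrt{H/\log n}\}\rfloor$. Then $3^{-K}\to0$ and $\gamma^{K\ell}=e^{-K\ell/H}\to1$.

(b) Theorem 5 gives $1/\theta^*-1=O(H/\log n)$. For the converse, take $K=\lfloor n^{(1-\alpha)/3}\rfloor$, so that $n^{1+\alpha}\le M$ and $H\le K$. By Theorem 4(A), any achievable exponent satisfies

$$e^{-K\ell/H}\le\Lambda\big(3^{-K}e^{-K\ell/H}\big)^\theta.$$

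Taking logarithms and rearranging gives

$$\frac1\theta-1\ \ge\ \frac{\ln3-(\ln\Lambda)/K}{\ell/H+(\ln\Lambda)/K}\ =\ \Omega\Big(\frac H{\log n}\Big).\qquad∎$$
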